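\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\Om}{\Omega}\newcommand{\bd}{\partial\Omega}\newcommand{\dn}{\partial_n}
\newcommand{\GD}{\Gamma_{\rm D}}\newcommand{\GN}{\Gamma_{\rm N}}
\newcommand{\SD}{\Sigma_{\rm D}}\newcommand{\SN}{\Sigma_{\rm N}}
\newcommand{\gD}{g_{\rm D}}\newcommand{\wN}{w_{\rm N}}
\newcommand{\R}{\mathbb R}\newcommand{\K}{\mathcal K}\newcommand{\Z}{\mathcal Z}
\newcommand{\Dc}{\mathcal D_c}\newcommand{\ud}{u^\dagger}\newcommand{\zd}{z^\dagger}
\newcommand{\pre}{\mathrm{pre}}\newcommand{\un}{\mathrm{un}}\newcommand{\enc}{\mathrm{enc}}
\newcommand{\elin}{\varepsilon_{\rm lin}}\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
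\title{\textsc{Universal approximation by FokasNets without stability hypotheses: optimal rates and a sharp resonance threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A FokasNet obtains the missing boundary values of a physics-informed network by solving a finite Global Relation. Georgiou, Shukla, Fokas and Karniadakis showed that these models are universal approximators, provided that this solve is stable and that its stability constants do not outgrow the discretization errors. We remove both hypotheses and obtain rates. For mixed semilinear elliptic and heat problems on any bounded Lipschitz domain, with any locally Lipschitz reaction, we construct lifts and tests for which the completion is a contraction, uniformly in the network and the resolution. The resulting operator networks approximate every compact family of continuous weak solutions. For $C^s$ solutions in $n$ variables, on smooth geometry if $s>1$, a trunk of $p$ neurons gives the uniform error $O(p^{-s/n})$, which is optimal. For equations of any order, we reduce the error to that of a linear Fokas solve. Finally, we find a sharp threshold for the fully discrete disk scheme used in practice. It converges when the slope of the reaction stays above an explicit negative value. Beyond that value, on a well-posed Helmholtz family, every $\tanh$ operator network with an affine encoder has infinite uniform error.
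\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks \cite{raissi} and DeepONets \cite{lu} can be made to satisfy Dirichlet conditions by writing the solution as a lift of the boundary data plus a network multiplied by a gate that vanishes on the boundary \cite{lagaris,sukumar}. When Dirichlet data are given on the whole boundary, this ansatz has a quantitative theory. For instance, Tepakbong, Fan, Zhou and Zhou \cite{tepakbong} prove $H^2$ rates for linear elliptic equations on smooth domains. In a mixed problem, however, part of the trace that the lift needs is unknown.

Georgiou, Shukla, Fokas and Karniadakis \cite{gsfk} compute this part from the Global Relation (GR) of the Fokas method \cite{fokas}, with the current network inserted in the volume terms. They call this step the \emph{completion}, and the models \emph{FokasNets}: Fokas-PINNs for one equation and FONets for a solution operator. Their main theoretical results \cite[Theorems 4.3 and 4.4]{gsfk} give a network whose uniform error is at most:
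\begin{equation}\label{eq:old}
a(\varepsilon_{\rm tr}+\varepsilon_{\rm enc}+\epsilon)+c\,\delta .
\end{equation}
Here $\varepsilon_{\rm tr}$, $\varepsilon_{\rm enc}$ and $\delta$ are the errors of the trace basis, the encoder and the finite GR, and $a,c$ are built from stability constants. Universality follows under two hypotheses. First, the nonlinear completion equations must be strongly monotone or contractive, uniformly over all networks near the solution. Second, \eqref{eq:old} must tend to zero under refinement. Neither is proved in \cite{gsfk} for a sequence of discretizations, and no rate is given. Convergence of Galerkin discretizations of the GR is known for the Laplace equation on convex polygons \cite{ashton}, but we know of no such result for the coupled problem.

In this work we obtain the following results:
\begin{enumerate}
\item For equations of any order, the attainable error is at most the trace error of a \emph{linear} Fokas solve with exact volume terms (Theorem~\ref{thm:general}). No stability of the nonlinear system is assumed. This gives universality for evolution equations with any constant-coefficient linear part on an interval (Corollary~\ref{cor:interval}).
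\item Our main result, Theorem~\ref{thm:main}, concerns mixed elliptic and heat problems on Lipschitz domains in any dimension. We construct discretizations whose completion is stable uniformly in the resolution, and prove universality and the rate $p^{-s/n}$ in the trunk rank $p$. The reaction need not be monotone or small, and the solution need not be unique or nondegenerate. The rate is optimal (Proposition~\ref{prop:lower}).
\item For the disk scheme of \cite{gsfk}, including its quadrature, we determine the threshold for stability (Theorem~\ref{thm:disk}). Below it we prove a rate that allows singularities at the Dirichlet--Neumann junctions. Beyond it universality fails, even for a well-posed family with $\varepsilon_{\rm tr}=\varepsilon_{\rm enc}=\delta=0$. Multiplying the lift by a fixed power of $|x|$ restores convergence.
\end{enumerate}

Several tools are classical. Confining an extension of boundary values to a thin layer, in order to make a lower-order term small, is an idea of Hopf \cite{hopf}. Our stability argument follows the theory of projection methods for nonlinear integral equations \cite{kras}. Jackson estimates for a gate times a polynomial go back, on smooth domains, to Kharrik \cite{kharrik}, and the passage from polynomials to networks is due to Mhaskar \cite{mhaskar}. The sign pattern that we use on the circle is the periodic form of one known for the spectral half-Laplacian on the line \cite[Section 4.1]{huang}.

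Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:general} treats general equations, Section~\ref{sec:rates} proves the main theorem, and Section~\ref{sec:disk} analyses the disk construction.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $\Om\subset\R^{n_x}$ be a bounded connected Lipschitz domain. Let $\GD$ be the closure of a relatively open, possibly empty, subset of $\bd$, and let $\GN=\bd\setminus\GD$. We consider the elliptic problem:
\begin{equation}\label{eq:ell}
-\Delta u+R(u;\lambda)=F,\qquad u|_{\GD}=\gD,\qquad \dn u|_{\GN}=\wN,
\end{equation}
and, with some boundary traces prescribed, the evolution problem:
\begin{equation}\label{eq:evo}
\partial_tu+\mathcal L_xu+\mathcal N[u;\lambda]=F\ \text{ in }\Om\times(0,T),\qquad u(\cdot,0)=u_0 .
\end{equation}
We write $\K\subset\R^n$ for $\overline\Om$ or $\overline\Om\times[0,T]$, so that $n=n_x$ or $n_x+1$. The set $\Z$ is $\bd$ in the first case, and the union of the lateral boundary and the initial face in the second. The norm of $C(\K)$ is $\|\cdot\|_\infty$, vector norms are $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, and $C^s(\K)$ consists of restrictions of $C^s(\R^n)$ functions.

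The datum $d$ ranges over a compact metric space $\Dc$, and $d\mapsto\ud(\cdot;d)\in C(\K)$ is a continuous selection of solutions. Results for Fokas-PINNs are obtained by taking $\Dc$ to be a point.

\subsection{The Global Relation and FokasNets}

Put $q[u]=R(u;\lambda)-F$ or $q[u]=\mathcal N[u;\lambda]-F$. A \emph{test} is a solution $\varphi$, smooth on $\K$, of $\Delta\varphi=0$ or of $\partial_t\varphi=\mathcal L_x^*\varphi$. For smooth solutions, integration by parts gives the Global Relations:
\begin{gather}
\int_{\bd}(u\,\dn\varphi-\varphi\,\dn u)+\int_\Om\varphi\,q[u]=0,\label{eq:GRe}\\
-\int_0^\tau\!\!\int_{\bd}\mathscr B(u,\varphi)+\int_0^\tau\!\!\int_\Om\varphi\,q[u]+\int_\Om(\varphi u)(\cdot,\tau)=\int_\Om\varphi(\cdot,0)u_0,\label{eq:GRt}
\end{gather}
where $0<\tau\le T$ and $\int_{\bd}\mathscr B(u,\varphi)=\int_\Om(u\mathcal L_x^*\varphi-\varphi\mathcal L_xu)$.

Following \cite{gsfk}, the approximation has the form:
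\[
L(z;d)+\beta v,\qquad L(z;d)=L(0;d)+\sum_{k=1}^mz_k\zeta_k .
\]
The lift $L$ carries the boundary and initial data through $L(0;d)$, and the missing traces through $z\in\R^m$. The gate $\beta\in C(\K)$ is nonnegative with zero set $\Z$. We insert the traces of the lift in finitely many GRs, apply quadrature, and eliminate any auxiliary flux coefficients. This gives the residual:
\begin{equation}\label{eq:res}
r(z;v,d)=\mathsf Kz-\mathbf b(d)+\mathcal M[L(z;d)+\beta v;d].
\end{equation}
The vector $\mathcal M$ contains the volume and terminal integrals. The matrix $\mathsf K$ and the vector $\mathbf b$ depend on the lift only through its traces.

A \emph{completion} is a zero $z^*$ of $\Pi r$, where $\Pi$ is a fixed matrix with $m$ rows, equal to $I$ for a square system. These are the rules (P) and (R) of \cite{gsfk}. The completed approximation is:
\[
u_v=L(z^*;d)+\beta v .
\]
In a Fokas-PINN, $v$ is a network. In a FONet of trunk rank $p$, it is $v(X;d)=\sum_{k\le p}b_k(\enc(d))\,t_k(X)$, with branch networks $b_k$ and trunk networks $t_k$.

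\subsection{Networks}

All networks have $\tanh$ activation and an affine output layer. A \emph{neuron} is a function $\tanh(w\cdot X+b)$. Finite sums of multiples of neurons approximate every $C^j$ function in the $C^j$ norm on compact sets \cite{hornik}. We fix a sequence of continuous sensors $\Dc\to\R$ that separates points, such as $\lambda$ and point values of the data. The encoder $\enc$ consists of sufficiently many of them. We use two known facts.

\begin{lemma}[Polynomials, after \cite{mhaskar}]\label{lem:poly}
For every $N$ and $\epsilon>0$ there are $(N+1)^n$ neurons whose span lies within $\epsilon\|P\|_\infty$ of each polynomial $P$ of degree at most $N$.
\end{lemma}
\begin{proof}
Choose $b$ at which neither $\tanh$ nor any of its derivatives vanishes. Then $X^\gamma$ is a multiple of $\partial_w^\gamma\tanh(w\cdot X+b)|_{w=0}$. Approximate these derivatives by forward differences on the grid $w\in\tau\{0,\dots,N\}^n$, with $\tau$ small.
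\end{proof}

\begin{lemma}[Branch networks, cf.\ \cite{chen}]\label{lem:branch}
Let $Y_0$ be a subspace of a normed space $Y$, and let $d\mapsto f_d\in Y$ be continuous, with $\dist(f_d,Y_0)<\epsilon$ on $\Dc$. Then there are $y_1,\dots,y_p\in Y_0$, with $p\le\dim Y_0$, and branch networks such that $\|f_d-\sum_kb_k(\enc(d))y_k\|<\epsilon$ on $\Dc$.
\end{lemma}
\begin{proof}
Near each $d$, one element of $Y_0$ has error below $\epsilon$. A finite partition of unity gives an approximation $\sum_kc_k(d)y_k$ with the same property, with continuous $c_k$ and independent $y_k$. By Stone--Weierstrass, the $c_k$ are uniform limits of polynomials in finitely many sensors, and hence of networks in them.
\end{proof}

\section{Universal approximation without completion stability}\label{sec:general}

We begin with a fixed discretization of either problem. Let $j\ge0$ be the number of spatial derivatives entering the nonlinearity. Let $C_x^j$ consist of the restrictions to $\K$ of functions with continuous spatial derivatives up to order $j$, normed by the maxima of these derivatives on $\K$.

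We make the following structural assumptions. The moments $\mathcal M[u;d]$ are a continuous function of $d$ and of the values of these derivatives of $u$ at finitely many nodes in $\K\setminus\Z$, as is the case for Gauss quadrature. The functions $\beta,\zeta_k$ lie in $C^j_x$. The quantities $\mathbf b(d)$ and $\ud,L(0;d)\in C_x^j$ are continuous in $d$.

If $\Pi\mathsf K$ is invertible, the linear Fokas solve with exact moments and its trace error are:
\[
z^\circ(d)=(\Pi\mathsf K)^{-1}\Pi\bigl(\mathbf b(d)-\mathcal M[\ud;d]\bigr),\qquad
\elin=\sup_{d\in\Dc}\|L(z^\circ(d);d)-\ud\|_{C(\Z)} .
\]

\begin{theorem}[Reduction to the linear solve]\label{thm:general}
Let $\Pi\mathsf K$ be invertible and $\epsilon>0$.
\begin{enumerate}
\item For each $d$ there is a network $v$ for which $z^\circ(d)$ is an exact completion and $\|u_v-\ud\|_\infty<\elin+\epsilon$.
\item Replace each $\zeta_k$ by $\chi\zeta_k$, where $\chi$ is smooth, equals one near $\Z$ and vanishes near the nodes. Then every correction has exactly one completion. There is a FONet with $|z^*-z^\circ|_\infty<\epsilon$ and $\|u_v-\ud\|_\infty<\elin+\epsilon$ on $\Dc$.
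\item If the moments do not depend on $u$, as for the Poisson equation, every FONet has uniform error at least $\elin$.
\end{enumerate}
\end{theorem}
\begin{proof}
The cutoff in (2) does not change $\mathsf K$, $\mathbf b$, $z^\circ$ or $\elin$. For either lift, put $w_d=\ud-L(z^\circ;d)$. By compactness, $|w_d|<\elin+\epsilon/2$ on a neighbourhood of $\Z$ that is independent of $d$ and has no node in its closure. Let $0\le\xi\le1$ be smooth, zero near $\Z$, and one outside this neighbourhood. Then $v_d=\xi w_d/\beta\in C^j_x$ is continuous in $d$, and:
\[
L(z^\circ;d)+\beta v_d-\ud=-(1-\xi)w_d .
\]
The right side vanishes near the nodes and has norm at most $\elin+\epsilon/2$. Hence $z^\circ$ is a completion for $v_d$.

For (1), we use Yamabe's argument \cite{yamabe}. Consider the linear map that evaluates the derivatives of order at most $j$ at the nodes. Its range is finite-dimensional and networks are dense in $C^j_x$, so it has a linear right inverse, defined on its range, with values in the networks. Approximate $v_d$ by a network and use this inverse to remove the nodal discrepancy. The resulting network is arbitrarily close to $v_d$ and gives the same residual.

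For (2), the moments no longer depend on $z$. The only completion is therefore:
\[
z^*=(\Pi\mathsf K)^{-1}\Pi\bigl(\mathbf b(d)-\mathcal M[L(0;d)+\beta v;d]\bigr).
\]
By Lemma~\ref{lem:branch}, we can let $v(\cdot;d)\to v_d$ in $C^j_x$, uniformly in $d$. Then $z^*\to z^\circ$ uniformly, which proves the claim.

In (3), the completion is $z^\circ$ for every $v$, and $\beta v$ vanishes on $\Z$.
\end{proof}

\begin{remark}
The constant $\elin$ involves no Lipschitz or stability constant of the nonlinearity. For example, the space--time KdV lift of \cite[Appendix C]{gsfk} reproduces all values on $\Z$. There $\elin=0$ whenever $\Pi\mathsf K$ is invertible, whereas \eqref{eq:old} retains the term $c\delta$.
\end{remark}

On an interval we can also guarantee invertibility and recover the derivative traces.

\begin{corollary}[Evolution equations of any order]\label{cor:interval}
Let $\Om=(-1,1)$, and let $\mathcal L_x$ have constant real coefficients and order $\varrho\ge1$. Let $\mathcal N$ be a continuous function of $\lambda,u,\dots,\partial_x^\varrho u$. Suppose that $\lambda$, $\ud\in C_x^\varrho$ and $\partial_t\ud\in C(\K)$ are continuous in $d$. For every $\epsilon>0$ there are a discretization with unique completions and a FONet that approximates $\ud$ and all its $2\varrho$ endpoint traces uniformly within $\epsilon$ on $\Dc$.
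\end{corollary}
\begin{proof}
Take the gate $(1-x^2)^\varrho t$. Let the lift be $u_0$ plus the Hermite interpolant of the increments of all $2\varrho$ traces from time zero. Represent the $l$th unknown increment as $\sum_{i\ge1}z_{li}\omega_i(t)$. Here $\omega_0,\omega_1,\dots$ is a smooth nonnegative partition of unity, cardinal for a grid $0=t_0<t_1<\dots$ of $[0,T]$, and $\omega_i$ is supported within one step of $t_i$. Let $\zd$ contain the exact increments at the grid points. For a fine grid, the traces of $L(\zd;d)$ are uniformly close to those of $\ud$.

At each endpoint, the matrix of $\mathscr B$ is anti-triangular with nonzero anti-diagonal. Hence there is a polynomial $P_l$ such that $-\int_{\bd}\mathscr B(f,P_l)$ is the $l$th trace of $f$. Since $\mathcal L_x^*$ does not raise the degree of polynomials, $\varphi_{li}=e^{(t-t_i)\mathcal L_x^*}P_l$ is a test.

Let row $(l,i)$ of $\Pi$ form the difference quotient of \eqref{eq:GRt} for $\varphi_{li}$ between the upper limits $t_i-\tau$ and $t_i$. With exact integrals, $\Pi\mathsf K\to I$ as $\tau\to0$. Moreover:
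\[
\bigl(\Pi(\mathsf K\zd-\mathbf b+\mathcal M[\ud;d])\bigr)_{li}
=-\frac1\tau\int_{t_i-\tau}^{t_i}\int_{\bd}\mathscr B\bigl(L(\zd;d)-\ud,\varphi_{li}\bigr)\longrightarrow0
\]
uniformly in $d$, because the traces agree at $t_i$. Fix a small $\tau$ and then a fine quadrature. Then $\Pi\mathsf K$ is invertible and $z^\circ$ is uniformly close to $\zd$. Now apply Theorem~\ref{thm:general}(2).
\end{proof}

\section{Error analysis and optimal rates}\label{sec:rates}

The cutoff of Theorem~\ref{thm:general} sharpens as the quadrature is refined, so it gives no control on the network size. We now show that, for second-order equations, a layer of \emph{fixed} width is enough. We treat together the problem \eqref{eq:ell} and the heat problem $\partial_tu-\Delta u+R(u;\lambda)=F$ with the same boundary conditions.

Write $\Sigma,\SD,\SN$ for $\bd,\GD,\GN$, multiplied by $(0,T)$ in the heat case. We assume that $R$ is continuous, and locally Lipschitz in $u$ uniformly over the family. We also assume that $\lambda$, $F\in C(\K)$, $\wN\in L^2(\SN)$ and $u_0\in H^1(\Om)$ are continuous in $d$.

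Two conventions apply in this section. For the elliptic problem with $\GD=\emptyset$, we set $\varsigma=1$ and take tests with $\Delta\varphi=\varphi$. Otherwise $\varsigma=0$. In both cases $q[u]=R(u;\lambda)-\varsigma u-F$. Next, we continue $R$ by constants for $|u|\ge1+\sup_d\|\ud\|_\infty$. This does not alter the GR for any approximation within distance one of $\ud$, and it makes $q$ globally Lipschitz in $u$, with a constant $\kappa$.

A function has \emph{finite energy} if it lies in $H^1(\Om)$, or in $L^2(0,T;H^1(\Om))$ in the heat case. Let $\mathcal W$ be $H^1(\Om)$ or $C^1([0,T];H^1(\Om))$, respectively. Omitting the terms that refer to time in the elliptic case, we define:
\begin{gather*}
\mathfrak a(f,\varphi)=\int_\K\bigl(\nabla f\cdot\nabla\varphi+\varsigma f\varphi-f\,\partial_t\varphi\bigr),\\
\mathfrak m[u](\varphi)=\int_\K\varphi\,q[u]+\int_\Om(\varphi u)(\cdot,T),\qquad
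\mathfrak l(\varphi)=\int_{\SN}\varphi\,\wN+\int_\Om\varphi(\cdot,0)u_0 .
\end{gather*}
We only require $\ud$ to be a continuous weak solution. That is, it has finite energy, takes the Dirichlet and initial values, and satisfies:
\begin{equation}\label{eq:weak}
\mathfrak a(\ud,\psi)+\mathfrak m[\ud](\psi)=\mathfrak l(\psi)\qquad\text{for all }\psi\in\mathcal W\text{ vanishing on }\SD .
\end{equation}
For a test $\varphi$, Green's formula gives $\mathfrak a(f,\varphi)=\int_\Sigma f\,\dn\varphi$. The finite GR with $m$ tests and no auxiliary flux basis is therefore:
\begin{equation}\label{eq:res2}
r_k(z;v,d)=\mathfrak a(L(z;d),\varphi_k)+\widetilde{\mathfrak m}[L(z;d)+\beta v](\varphi_k)-\mathfrak l(\varphi_k),\qquad k=1,\dots,m,
\end{equation}
where the tilde denotes quadrature. The other integrals do not involve the network, and we take them to be exact.

Finally, fix a noninteger $s>0$. If $s<1$, we need no further geometric assumption. If $s>1$, we assume that $\bd$ is smooth and that $\GD$ has Lipschitz relative boundary. The gate is $\beta_1(x)$, or $\beta_1(x)\,t$ in the heat case. Here $\beta_1$ is Lipschitz and comparable to $\dist(x,\bd)$, and it is smooth on $\overline\Om$ if $s>1$.

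\subsection{Lifts and tests}

Let $\Om_\eta=\{x\in\overline\Om:\dist(x,\bd)<\eta\}$.

\begin{lemma}[Nodal lifts in a layer]\label{lem:lift}
There is a constant $\Lambda$ with the following property. For each small $\eta>0$ there is a bounded extension operator $E:C(\bd)\to C(\overline\Om)$, which is also bounded between the $C^s$ spaces. For each small $h$ there are $O(h^{1-n_x})$ nodes $x_j\in\bd$ and Lipschitz functions $\ell_j$, smooth in $\Om$, such that:
\[
\ell_j(x_i)=\delta_{ij},\qquad \sum_j|\ell_j|\le\Lambda\mathbf 1_{\Om_\eta},\qquad
\Bigl\|\sum_jg(x_j)\ell_j-Eg\Bigr\|_\infty\le Ch^s\|g\|_{C^s(\bd)} .
\]
Moreover, $\ell_j=0$ on $\GD$ whenever $x_j\in\GN$.
\end{lemma}
\begin{proof}
Take a smooth nonnegative partition of unity $\{\xi_a\}$ on $\bd$, with $O(h^{1-n_x})$ supports of diameter at most $h$. If $s<1$, let $P_ag$ be the value of $g$ at a point of $\operatorname{supp}\xi_a$. If $s>1$, let $P_ag$ be the polynomial of degree $\lfloor s\rfloor$, in a chart, that interpolates $g$ on a copy of a fixed unisolvent set. This copy has size comparable to $h$ and lies within $Ch$ of the support. When the support meets $\GD$, choose the points in $\GD$. For $s>1$ this is possible by the cone condition.

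The operator $Jg=\sum_a\xi_aP_ag$ is uniformly bounded on $C(\bd)$, and its error is at most $Ch^s\|g\|_{C^s}$. Let $x_j$ be all the points used. Choose smooth bumps $0\le\chi_j\le1$ with disjoint supports and $\chi_j(x_j)=1$, which vanish on $\GD$ if $x_j\in\GN$. Define $\widetilde\ell_j$ by:
\[
\sum_jg(x_j)\widetilde\ell_j=Jg+\sum_j(g-Jg)(x_j)\,\chi_j .
\]
This operator interpolates, is uniformly bounded, and has at most twice the error of $J$. Its values on $\GD$ involve only nodes in $\GD$.

Put $\ell_j=E\widetilde\ell_j$ with $E=\chi E_0$. Here $0\le\chi\le1$ is smooth, equals one on $\bd$, and is supported in $\Om_\eta$. For $s>1$, $E_0$ is composition with the nearest-point projection onto $\bd$. For $s<1$, it is Whitney's extension, which has norm one on continuous functions and is bounded on H\"older and Lipschitz classes \cite[Chapter VI]{stein}.
\end{proof}

In the elliptic case we take $L(0;d)=\sum_{x_j\in\GD}\gD(x_j)\ell_j$, and the $\zeta_k$ are the remaining $\ell_j$. In the heat case, the same interpolation on $[0,T]$ gives cardinal functions $\omega_i$ for $O(h^{-1})$ nodes, among which we include $t_0=0$. As in \cite[Section 5.2]{gsfk}, we then take:
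\[
L(z;d)=u_0+\sum_{x_j\in\GD}\bigl(\gD(x_j,t)-u_0(x_j)\bigr)\ell_j(x)+\sum_{x_j\in\GN}\sum_{i\ge1}z_{ji}\,\ell_j(x)\omega_i(t).
\]
In both cases $m=O(h^{1-n})$, and the $\zeta_k$ vanish on $\SD$. They are cardinal for nodes $X_k$ in $\GN$ or $\GN\times(0,T]$. After enlarging $\Lambda$, they satisfy $\sum_k|\zeta_k|\le\Lambda\mathbf 1_{\Om_\eta}$.

Put $U=\ud$ in the elliptic case and $U=\ud-u_0$ in the heat case, and let $\zd_k=U(X_k)$. The difference $\ud-L(\zd;d)$ is linear in $U$ and has norm at most $C\|U\|_\infty$. With $E$ applied to the boundary values at each time, it also satisfies:
\begin{equation}\label{eq:liftapprox}
\|\ud-L(\zd;d)-(U-EU)\|_\infty\le Ch^s\|U\|_{C^s(\K)} .
\end{equation}

The tests will approximate local averages of the Green function of the linear mixed problem. The bounds below do not depend on how concentrated the averages are.

\begin{lemma}[Green tests]\label{lem:green}
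Let $\mu$ be a bounded probability density on $\SN$. In the heat case, let it be the product of a spatial density and a function in $C_c^\infty(0,T)$. There is a nonnegative $\psi\in\mathcal W$, vanishing on $\SD$ and at $t=T$, such that:
\begin{enumerate}
\item $\mathfrak a(f,\psi)=\int_{\SN}\mu f$ for every finite-energy $f$ vanishing on $\SD$;
\item $\int_\K\psi\,\mathbf 1_A(x)\le C_0|A|^{1/(n_x+1)}$ for measurable $A\subset\Om$, with $C_0$ independent of $\mu$;
\item $|\mathfrak a(f,\psi)|\le2\sup_\Sigma|f|$ for every finite-energy $f\in C(\K)$;
\item $\psi$ is a limit in $\mathcal W$ of real tests that are smooth near $\K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V=\{f\in H^1(\Om):f|_{\GD}=0\}$. In the elliptic case, (1) defines $\psi\in V$ by Lax--Milgram. In the heat case, solve $-\partial_t\psi-\Delta\psi=0$ on $(-\infty,T)$, with flux $\mu$ on $\GN$, zero values on $\GD$ and $\psi(T)=0$. Extend $\psi$ by zero to $t>T$. Its time derivatives solve the same problem with differentiated data. Hence $\psi\in C^\infty(\R;V)$, and all these derivatives are bounded in $V$. Testing with the negative part of $\psi$ shows that $\psi\ge0$. This gives (1).

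For (2), let $\mathcal A$ be the operator of the form $\int_\Om(|\nabla f|^2+\varsigma f^2)$ on $V$. The semigroup $e^{-t\mathcal A}$ is dominated by the Neumann heat semigroup, whose kernel on a bounded Lipschitz domain is $O(t^{-n_x/2})$ for bounded $t$ \cite[Chapters 4 and 6]{ouhabaz}. Thus, for bounded $t$:
\[
\|e^{-t\mathcal A}\mathbf 1_A\|_{L^\infty}\le Ct^{-n_x/(2n_x+2)}|A|^{1/(n_x+1)} .
\]
The power of $t$ is integrable at zero. In the elliptic case $\mathcal A$ has a spectral gap, so for $t\ge1$ this power can be replaced by $e^{-ct}$. The solution $f_A$ of the linear problem with source $\mathbf 1_A$ and zero data is the time integral of $e^{-t\mathcal A}\mathbf 1_A$. It is therefore bounded by $C_0|A|^{1/(n_x+1)}$. Now (2) follows from $\int_\K\psi\mathbf 1_A=\mathfrak a(f_A,\psi)=\int\mu f_A$.

For (3), put $\mathfrak h(f)=\int\mu f-\mathfrak a(f,\psi)$. Let $f\ge0$ be bounded with finite energy, and let $\theta=\min(1,\psi/\epsilon)$. We have $f\,\nabla\theta\cdot\nabla\psi\ge0$, so (1) gives:
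\[
\int_\K\theta\,\bigl(\nabla f\cdot\nabla\psi+\varsigma f\psi-f\partial_t\psi\bigr)\le\mathfrak a(f\theta,\psi)=\int\mu f\theta\le\int\mu f .
\]
The first derivatives of $\psi$ vanish almost everywhere on $\{\psi=0\}$. Letting $\epsilon\to0$ therefore gives $\mathfrak h(f)\ge0$. Also $\mathfrak h(1)\le1$, since $\mathfrak a(1,\psi)$ equals $\varsigma\int_\Om\psi$ or $\int_\Om\psi(\cdot,0)$. By (1), truncating a continuous $f$ at the levels $\pm\sup_\Sigma|f|$ does not change $\mathfrak h(f)$. Hence $|\mathfrak h(f)|\le\sup_\Sigma|f|$, which gives (3).

For (4), we use the duality proof of Runge's theorem \cite{lax}. Let $\Phi$ be a fundamental solution of $-\Delta+\sigma$, where $\sigma=0$ or $\operatorname{Re}\sigma>0$. Suppose that a bounded functional $S$ on $H^1(\Om)$ annihilates $\Phi(y-\cdot)$ for all $y\notin\overline\Om$. Regard $S$ as a compactly supported element of $H^{-1}(\R^{n_x})$. Then $w=\Phi*S\in H^1_{\rm loc}$ vanishes outside $\overline\Om$, so $w\in H^1_0(\Om)$. Consequently $S(\phi)=\int_\Om(\nabla w\cdot\nabla\phi+\sigma w\phi)=0$ for every $H^1$ solution of $\Delta\phi=\sigma\phi$. By Hahn--Banach, each such solution is an $H^1$ limit of combinations of the functions $\Phi(y-\cdot)$. Taking $\sigma=\varsigma$ settles the elliptic case.

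In the heat case, $e^t\psi$ is a Schwartz function of $t$ with values in $V$. Fourier inversion gives:
\[
\psi(\cdot,t)=\int_\R e^{-(1+i\xi)t}\phi_\xi\,d\xi,\qquad \Delta\phi_\xi=(1+i\xi)\phi_\xi,
\]
where $\xi\mapsto\phi_\xi\in V$ is also Schwartz. Finite Riemann sums converge in $\mathcal W$. Approximate each $\phi_\xi$ in such a sum as above, and take real parts.
\end{proof}

\subsection{Uniform stability of the completion}

We now fix the layer width, independently of $h$, so that:
\begin{equation}\label{eq:eta}
\kappa\Lambda C_0|\Om_\eta|^{1/(n_x+1)}<\tfrac14 .
\end{equation}
In the rest of this section, constants depend only on $\Om,\GD,T,\beta,s$ and $\kappa$.

\begin{proposition}[Stability and consistency]\label{prop:stab}
For every small $h$ and every $\epsilon>0$ there are $m$ smooth tests and a quadrature with the following property. For all $v\in C(\K)$ and $d\in\Dc$, the map $z\mapsto z-r(z;v,d)$ is a contraction of $(\R^m,|\cdot|_\infty)$ with factor $\frac12$. Its fixed point, the unique completion, satisfies:
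\begin{equation}\label{eq:quasi}
\|u_v-\ud\|_\infty\le C\bigl(\|L(\zd;d)+\beta v-\ud\|_\infty+\epsilon\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Choose densities $\mu_k$ so concentrated near $X_k$ that $\sum_l|\int\mu_k\zeta_l-\delta_{kl}|<\frac14$. Let $\psi_k$ be given by Lemma~\ref{lem:green}. For $\varphi_k\in\mathcal W$ and $f\ge0$, define:
\[
\nu_k(f)=\kappa\int_\K|\varphi_k|f+\int_\Om(|\varphi_k|f)(\cdot,T),\qquad C_1=1+\kappa C_0|\Om|^{1/(n_x+1)} .
\]
For $\varphi_k=\psi_k$ and exact integration, we have:
\begin{gather}
\sum_l|\mathfrak a(\zeta_l,\varphi_k)-\delta_{kl}|<\tfrac14,\qquad
\nu_k\Bigl(\sum_l|\zeta_l|\Bigr)<\tfrac14,\qquad \nu_k(1)<C_1,\label{eq:three}\\
\bigl|\mathfrak a(L(\zd;d),\varphi_k)+\mathfrak m[\ud](\varphi_k)-\mathfrak l(\varphi_k)\bigr|
\le2\|L(\zd;d)-\ud\|_{C(\Z)}+\epsilon .\label{eq:cons}
\end{gather}
Indeed, \eqref{eq:three} follows from Lemma~\ref{lem:green}(1),(2) and \eqref{eq:eta}. By \eqref{eq:weak}, the left side of \eqref{eq:cons} is $|\mathfrak a(L(\zd;d)-\ud,\psi_k)|$. So Lemma~\ref{lem:green}(3) gives \eqref{eq:cons}, even without the term $\epsilon$.

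For fixed $h$, all the left sides are continuous in $\varphi_k\in\mathcal W$, uniformly in $d$. By Lemma~\ref{lem:green}(4), we can replace the $\psi_k$ by smooth tests and keep the inequalities, with $\epsilon/2$ in place of $\epsilon$. The integrands in $\nu_k$ and $\mathfrak m$ then form compact sets of continuous functions. Hence \eqref{eq:three} and \eqref{eq:cons} still hold when these integrals are replaced by sufficiently fine Riemann sums. We use these sums as the quadrature.

The first two bounds in \eqref{eq:three} give the contraction factor $\frac14+\frac14$. Let $e$ be the norm on the right of \eqref{eq:quasi}. Since $\beta=0$ on $\Z$, the third bound and \eqref{eq:cons} give $|r(\zd;v,d)|_\infty\le(2+C_1)e+\epsilon$. Finally, $|z^*-\zd|_\infty\le2|r(\zd;v,d)|_\infty$ and $\|u_v-\ud\|_\infty\le e+\Lambda|z^*-\zd|_\infty$.
\end{proof}

\subsection{Universal approximation with rates}

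Division by the gate costs one derivative, and two at the corner of a space--time cylinder. The next lemma shows that this loss does not affect the uniform rate.

\begin{lemma}[Gated Jackson estimate]\label{lem:jackson}
For each small $h$ there is a space $\mathscr T_h$, spanned by at most $Ch^{-n}$ neurons, such that every $w\in C^s(\K)$ vanishing on $\Z$ satisfies:
\[
\inf_{v\in\mathscr T_h}\|w-\beta v\|_\infty\le Ch^s\|w\|_{C^s(\K)} .
\]
\end{lemma}
\begin{proof}
Let $\|w\|_{C^s}=1$ and $k=\lceil s\rceil$. Write $\beta=\prod_i\beta_i$, where $\beta_2=t$ in the heat case. The factors will be extended to Lipschitz functions on $\R^n$, and we put $\beta_h=\prod_i(|\beta_i|+h)$. We first construct a compactly supported $v_h\in W^{k,\infty}(\R^n)$ with:
\begin{equation}\label{eq:vh}
\|w-\beta v_h\|_\infty\le Ch^s,\qquad \beta_h|\partial^\gamma v_h|\le Ch^{s-k}\quad(|\gamma|\le k).
\end{equation}

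Suppose $s<1$. Extend $\beta_1$ by zero and $\beta_2$ by $\max(t,0)$. Extend $w$ to a compactly supported $C^s$ function that vanishes for $x\notin\Om$ and for $t\le0$. Then $|w|\le C\beta_i^s$ for each $i$. Its mollification $w_h$ at scale $h$ satisfies:
\[
|w-w_h|\le Ch^s,\qquad|\nabla w_h|\le Ch^{s-1},\qquad|w_h|\le C(\beta_i+h)^s .
\]
Take $v_h=w_h/\beta_h$. The quotient rule gives the second bound in \eqref{eq:vh}. The first follows from $|w|(1-\beta/\beta_h)\le\sum_i|w|h/(\beta_i+h)\le Ch^s$.

Suppose $s>1$, and extend $\beta_1$ smoothly. By a fixed partition of unity, it suffices to work in a coordinate box in which the factors that vanish are coordinates $y_i$. The other factors are bounded below and can be divided out. Extend $w$ in $C^s$ and mollify it with a kernel that has enough vanishing moments. This gives $|w-w_h|\le Ch^s$ and $|\partial^\gamma w_h|\le C_\gamma\max(1,h^{s-|\gamma|})$.

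Let $T_if=f|_{y_i=0}$ and $H_if=(f-T_if)/y_i$, and take $v_h=(\prod_iH_i)w_h$. Then $(\prod_iy_i)v_h=\prod_i(I-T_i)w_h$. Since $\prod_i(I-T_i)w=w$ on $\K$, the first bound in \eqref{eq:vh} holds. Displaying only the $i$th variable, we have:
\[
\partial^\gamma H_if(y_i)=\int_0^1\tau^{\gamma_i}(\partial_i\partial^\gamma f)(\tau y_i)\,d\tau .
\]
Estimate this directly, and also after multiplying by $y_i$ and integrating by parts in $\tau$. We obtain:
\[
(|y_i|+h)|\partial^\gamma H_if|\le2\sup_{y_i}|\partial^\gamma f|+h\sup_{y_i}|\partial_i\partial^\gamma f| .
\]
Applying this once for each factor gives the second bound in \eqref{eq:vh}.

Now let $K$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. Put $K_h=h^{-n}K(\cdot/h)$ and $f=K_h*v_h$. The moments of $K$ of positive order vanish, and $\beta_h(X)\le C(1+|X-X'|/h)^2\beta_h(X')$. Taylor's formula and \eqref{eq:vh} therefore give:
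\[
\beta_h(X)|f(X)-v_h(X)|\le Ch^{s-k}\int|K_h(Y)|\,|Y|^k(1+|Y|/h)^2\,dY\le Ch^s .
\]

The function $f$ is bounded by $Ch^{-3}$ and has frequencies at most $1/h$. By Bernstein's inequality, its directional derivatives of order $j$ are bounded by $Ch^{-3-j}$. If $\K$ lies in the ball $|X|\le R_0$, the Taylor polynomial of $f$ of degree $j-1$ has error at most $Ch^{-3}(eR_0/(jh))^j$ on $\K$. For $j=\lceil2eR_0/h\rceil$, this is $O(h^s)$. Lemma~\ref{lem:poly}, with $\epsilon=h^{s+3}$, completes the proof.
\end{proof}

\begin{theorem}[Universal approximation for Fokas-PINNs and FONets]\label{thm:main}
Consider the elliptic or heat problem under the standing assumptions of this section. For every small $h$ there is a finite GR \eqref{eq:res2}, with $m\le Ch^{1-n}$ unknowns and tests, for which every correction has a unique completion. There is a FONet for this GR, continuous in $d$, whose trunk has one hidden layer, with width and rank at most $Ch^{-n}$, such that:
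\[
\sup_{d\in\Dc}\|u_v-\ud\|_\infty\longrightarrow0\qquad\text{as }h\to0 .
\]
If $\|\ud\|_{C^s(\K)}\le B$ on $\Dc$, then:
\begin{equation}\label{eq:rate}
\sup_{d\in\Dc}\|u_v-\ud\|_\infty\le C(1+B)\,h^s .
\end{equation}
In particular, a FONet with $p$ trunk neurons, or a Fokas-PINN with $p$ neurons, attains the error $O(p^{-s/n})$ with $m=O(p^{1-1/n})$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:stab} with $\epsilon=h^s$, and put $e_h(U)=\dist(\ud-L(\zd;d),\beta\mathscr T_h)$ in $C(\K)$. Since $\ud-L(\zd;d)$ is linear in $U$, this defines a seminorm on all continuous $U$, vanishing at $t=0$ in the heat case. It satisfies $e_h(U)\le C\|U\|_\infty$.

If $U\in C^s(\K)$, then $U-EU$ vanishes on $\Z$ and has $C^s$ norm at most $C\|U\|_{C^s}$. For $s>1$ this follows from the formula for $E$. For $s<1$ it follows from the boundedness of $E$ on $C^s(\bd)$ and, for the time variable, on $C(\bd)$. So \eqref{eq:liftapprox} and Lemma~\ref{lem:jackson} give $e_h(U)\le Ch^s\|U\|_{C^s}$. By density and uniform boundedness, $e_h\to0$ uniformly on compact sets of continuous functions.

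Lemma~\ref{lem:branch}, with $Y_0=\beta\mathscr T_h$, gives a branch--trunk correction such that:
\[
\sup_d\|L(\zd;d)+\beta v-\ud\|_\infty\le\sup_de_h(U)+h^s .
\]
Both error statements now follow from \eqref{eq:quasi}. The completion is continuous in $d$, because it is the fixed point of a uniform contraction that depends continuously on $d$.
\end{proof}

A standard width argument shows that the exponent is best possible, whatever the branch, the tests and the completion rule.

\begin{proposition}[Optimality in the trunk rank]\label{prop:lower}
For either problem, any reaction and every $P\ge1$, there is a finite family of smooth solutions with $\|\ud\|_{C^s}\le1$ on which every FONet with $m+p\le P$ has uniform error at least $cP^{-s/n}$.
\end{proposition}
\begin{proof}
Choose $P+1$ separated bumps in the interior of $\K$, with width comparable to $P^{-1/n}$ and height $H=cP^{-s/n}$. For small $c$, all their signed sums have $C^s$ norm at most one. Each sum is a solution for a suitable $F$, with zero boundary and initial data. The outputs of the FONet therefore lie in one affine space of dimension at most $P$.

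There is $y\in\R^{P+1}$, with $|y|_1=1$, whose pairing with the values at the bump centres is constant on this space. Two of the signed sums have pairings $H$ and $-H$. One of them is at distance at least $H$ from the space.
\end{proof}

\section{The disk construction}\label{sec:disk}

We now turn to the explicit scheme of \cite[Appendix B.1]{gsfk} for \eqref{eq:ell} on the unit disk $\mathbb D$. Here $\GD$ is the arc $0\le\vartheta\le\alpha$, with $0<\alpha<2\pi$. We keep the assumptions of Section~\ref{sec:rates} on $R$, the data and $\ud$, but we do not modify $R$.

Let $N\ge2$, $M=2N+1$ and $\vartheta_j=2\pi j/M$ for $0\le j<M$. The indices with $\vartheta_j<\alpha$ form the set $\pre$, and the others form $\un$. The vector $\mathbf g(z)\in\R^M$ equals $\gD$ on $\pre$ and $z$ on $\un$. For $y\in\R^M$, let $\mathscr Hy$ be the harmonic extension of its trigonometric interpolant. Let $|D|$ be the Fourier multiplier $|\nu|$ on the circle, and let $\mathsf D$ be its nodal matrix.

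Let $\rho_1,\dots,\rho_N$ be the Gauss--Legendre nodes of $(0,1)$, and let $\varpi_i$ be the corresponding weights multiplied by $\rho_i$. Put $\mathsf P_i=\rho_i^{\mathsf D}$. For a fixed integer $k\ge0$, the scheme is:
\begin{equation}\label{eq:disk}
\begin{gathered}
L(z;d)=|x|^{2k}\mathscr H\mathbf g(z),\qquad\beta=1-|x|^2,\qquad
\mathsf Qq=\sum_i\varpi_i\mathsf P_i\bigl(q(\rho_i,\vartheta_j)\bigr)_j,\\
r(z;v,d)=\bigl(\mathsf D\mathbf g(z)+\mathsf Q\,q[L(z;d)+\beta v]\bigr)_\un-\mathbf w,
\end{gathered}
\end{equation}
where $\mathbf w=(\wN(\vartheta_j))_{j\in\un}$. The scheme of \cite{gsfk} is the case $k=0$, run there with $N=32$.

\subsection{The discrete Dirichlet-to-Neumann map}

\begin{lemma}[Sign structure]\label{lem:sign}
The matrices $\mathsf P_i$ are symmetric and stochastic. Any values on $\pre$ extend to a vector $y$ with $(\mathsf Dy)_\un=0$ and $|y|_\infty=|y_\pre|_\infty$. If instead $y_\pre=0$, then:
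\begin{equation}\label{eq:sob}
y^\top\mathsf Dy\ge\frac{\alpha}{8\pi}|y|_2^2,\qquad
\|\mathscr Hy\|_\infty^2\le C\,\frac{\log N}{M}\,y^\top\mathsf Dy .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\mathsf D$ is symmetric and circulant, with zero row sums. For $j\ne0$, the Dirichlet kernel vanishes at $\vartheta_j$, so Fej\'er's identity gives:
\[
\mathsf D_{0j}=\frac1M\sum_{|\nu|\le N}|\nu|e^{i\nu\vartheta_j}
=-\frac{\sin^2((N+1)\vartheta_j/2)}{M\sin^2(\vartheta_j/2)}\le-\frac1{4M}.
\]
For the inequality, note that $(N+1)\vartheta_j/2=\pi j/2+\vartheta_j/4$. The numerator is thus $\sin^2(\vartheta_j/4)$ or $\cos^2(\vartheta_j/4)$. It follows that $-\mathsf D$ generates a Markov chain, so $\mathsf P_i$ is stochastic.

The first inequality in \eqref{eq:sob} follows from $y^\top\mathsf Dy=\frac12\sum_{j,l}|\mathsf D_{jl}|(y_j-y_l)^2$ and $|\pre|\ge\alpha M/(2\pi)$. It shows that the extension exists. Each entry of the extension on $\un$ is an average of all the other entries, with positive weights. This gives the maximum principle.

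Finally, in terms of the Fourier coefficients, $y^\top\mathsf Dy=M\sum|\nu||\hat y_\nu|^2$ and $\|\mathscr Hy\|_\infty\le\sum|\hat y_\nu|$. Apply Cauchy--Schwarz, and bound $\hat y_0$ by the first inequality.
\end{proof}

Put $\mathsf G=\sum_i\varpi_i\rho_i^{2k}\mathsf P_i^2$. We define the discrete and continuous thresholds by:
\[
\lambda_{k,N}=\min_{y\ne0,\ y_\pre=0}\frac{y^\top\mathsf Dy}{y^\top\mathsf Gy},\qquad
\lambda_k^*=\min\Bigl\{\frac{\int_{\mathbb D}|\nabla U|^2}{\int_{\mathbb D}|x|^{2k}U^2}:\ 0\ne U\in H^1,\ \Delta U=0,\ U|_{\GD}=0\Bigr\}.
\]
The second minimum is attained, by Rellich's theorem. Let $\sigma_1\le\sigma_2$ be the first two eigenvalues of $-\Delta$ with the mixed boundary conditions.

\begin{lemma}[The threshold]\label{lem:thr}
As $N\to\infty$, $\lambda_{k,N}\to\lambda_k^*$. Moreover, $\lambda_k^*\ge\alpha(k+1)/(4\pi)$ and $\lambda_0^*>\sigma_1$. For $\alpha=\pi$, we also have $\lambda_0^*<2.15<\sigma_2$.
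\end{lemma}
\begin{proof}
For a harmonic function with trace $g$, the continuous quotient is:
\[
\sum_\nu|\nu||\hat g_\nu|^2\Big/\sum_\nu\frac{|\hat g_\nu|^2}{2k+2|\nu|+2}.
\]
The symbol of $\mathsf G$ is $\sum_i\varpi_i\rho_i^{2k+2|\nu|}$. It decreases in $|\nu|$, and equals $1/(2k+2|\nu|+2)$ when $k+|\nu|<N$. Smooth functions supported in $\GN$ are dense among the $H^{1/2}$ functions vanishing on $\GD$ \cite[Theorem 3.29]{mclean}. Sampling them gives $\limsup\lambda_{k,N}\le\lambda_k^*$.

Conversely, normalize the interpolants $g_N$ of discrete minimizers in $L^2$. They are bounded in $H^{1/2}$. Along a subsequence realizing the lower limit, they converge to some $g$, weakly in $H^{1/2}$ and strongly in $L^2$. Let $\phi$ be smooth and supported in the interior of $\GD$. By exactness of the trapezoidal rule, $g_N$ is orthogonal to the interpolant of $\phi$. Hence $g=0$ on $\GD$. The denominators converge and the numerators are lower semicontinuous, so $\liminf\lambda_{k,N}\ge\lambda_k^*$.

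The lower bound for $\lambda_k^*$ follows from \eqref{eq:sob} and $\mathsf G\preceq I/(2k+2)$, valid for $N>k$. We have $\lambda_0^*\ge\sigma_1>0$, and equality would make a harmonic function an eigenfunction. So the inequality is strict.

For $\alpha=\pi$, take $g=\max(0,-\sin\vartheta)$. Its mean is $1/\pi$, its first harmonic has amplitude $\frac12$, and its other amplitudes are $2/(\pi(4j^2-1))$ at the frequencies $2j$. The quotient is at most $(\frac14+\pi^{-2})/(\frac1{16}+\pi^{-2})<2.15$. Finally, $\sigma_2$ is at least the second Neumann eigenvalue of the disk, which is $(1.841\ldots)^2>3$.
\end{proof}

\subsection{Convergence and resonance}

\begin{theorem}[Sharp threshold on the disk]\label{thm:disk}
Consider the fully discrete scheme \eqref{eq:disk}.
\begin{enumerate}
\item Suppose that $R(u;\lambda)+\kappa u$ is nondecreasing in $u$ throughout the family, for some $0\le\kappa<\lambda_k^*$. For all large $N$, and for all $N$ if $\kappa=0$, the residual is strongly monotone with a constant independent of $N$, $v$ and $d$. In particular, every correction has a unique completion.

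Suppose also that $\ud,\Delta\ud$ are bounded in $C^s(\overline{\mathbb D})$ and $\wN$ is bounded in $C^s(\overline{\GN})$, for a noninteger $s>0$. Then there is a FONet with at most $(N+2k)^2$ trunk neurons such that:
\[
\sup_{d\in\Dc}\|u_v-\ud\|_\infty\le CN^{-s}\log N .
\]
\item Let $I$ be a compact interval with $\lambda_k^*$ in its interior. Consider the family $R(u;\lambda)=-\lambda u$, $\ud=a(1-|x|^2)$, with $(\lambda,a)\in I\times[0,1]$. For all large $N$, every FONet with a $\tanh$ branch of any size and a continuous encoder affine in the data has $\sup\|u_v-\ud\|_\infty=\infty$. Here the supremum is over the data for which the completion exists and is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (1) in three steps.

\emph{Step 1: stability.} Let $y=\mathbf g(z)-\mathbf g(z')$. On the circle of radius $\rho_i$, the two approximations differ at the nodes by $\rho_i^{2k}\mathsf P_iy$. Since $\mathsf P_i$ is symmetric:
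\begin{equation}\label{eq:mono}
\langle r(z)-r(z'),z-z'\rangle\ge y^\top(\mathsf D-\kappa\mathsf G)y\ge(1-\kappa/\lambda_{k,N})\,y^\top\mathsf Dy .
\end{equation}
Lemmas~\ref{lem:sign} and~\ref{lem:thr} give uniform strong monotonicity. A continuous strongly monotone map of $\R^m$ has exactly one zero.

\emph{Step 2: consistency.} Put $g=\ud|_{\partial\mathbb D}$, $q=\Delta\ud$ and $\mathcal Qq=\int_0^1\rho^{1+|D|}q(\rho,\cdot)\,d\rho$. Green's formula with harmonic polynomials shows that $|D|g+\mathcal Qq=\wN$ on $\GN$, in the sense of distributions. The function $\mathcal Qq$ is bounded in $C^s$. Both $\mathcal Q$ and $\mathsf Q$ have norm $\frac12$ in the maximum norm, and they agree at the nodes on polynomials of degree below $N$. Jackson's theorem thus gives $|\mathsf Qq-\mathcal Qq|\le CN^{-s}$ at the nodes.

Extend $\wN-\mathcal Qq$ from $\overline{\GN}$ to a function $f$ of mean zero on the circle, bounded in $C^s$. We have $|D|g=\tilde g'$, where the conjugate function $\tilde g$ is bounded in $C^s$ by Privalov's theorem \cite[Chapter III]{zygmund}. Therefore $|D|g=f+\Theta'$, where $\Theta$ is bounded in $C^s$ and vanishes on $\overline{\GN}$.

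Let $V_N$ be the multiplier $\phi(\nu/N)$, where $\phi\in C_c^\infty(-1,1)$ is even and equals one near zero. It approximates $C^s$ functions within $CN^{-s}$. For every $A$, the derivative of its kernel is bounded by $C_AN^2(1+N|\vartheta|)^{-A}$ on $[-\pi,\pi]$.

Let $\vartheta\in\overline{\GN}$ be at distance $\tau$ from $\GD$. Then $|\Theta(\vartheta+\vartheta')|\le C|\vartheta'|^s$, and this value is zero for $|\vartheta'|<\tau$. Hence:
\[
|(V_N\Theta)'(\vartheta)|\le CN^{1-s}(1+N\tau)^{-2}.
\]
The sum of the right side over the nodes in $\un$ is at most $CN^{1-s}$. Let $\bar{\mathbf g}$ be the nodal vector of $V_Ng$. Since $\mathsf D\bar{\mathbf g}$ is the nodal vector of $V_Nf+(V_N\Theta)'$, we obtain:
\begin{equation}\label{eq:l1}
\bigl|(\mathsf D\bar{\mathbf g}+\mathsf Qq)_\un-\mathbf w\bigr|_1\le CN^{1-s}.
\end{equation}

\emph{Step 3: approximation.} Take a polynomial $P$ of degree at most $N$ within $CN^{-s}$ of $\ud$, and let $P_0$ be the harmonic extension of its boundary values. Then $P-|x|^{2k}P_0$ vanishes on the circle. It is therefore $\beta$ times a polynomial of degree at most $N+2k-2$. The maximum principle gives $\|P_0-\mathscr H\bar{\mathbf g}\|_\infty\le CN^{-s}$. By Lemmas~\ref{lem:poly} and~\ref{lem:branch}, there is a correction of the stated size with:
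\[
\bigl\||x|^{2k}\mathscr H\bar{\mathbf g}+\beta v-\ud\bigr\|_\infty\le CN^{-s}\qquad\text{on }\Dc .
\]

By Lemma~\ref{lem:sign}, there is $\zd$ with $\mathbf g(\zd)=\bar{\mathbf g}+y'$, where $(\mathsf Dy')_\un=0$ and $|y'|_\infty\le CN^{-s}$. Since $\mathsf P_i$ is stochastic, $L(\zd;d)+\beta v$ is within $CN^{-s}$ of $\ud$ at every quadrature node. The local Lipschitz bound for $R$ and \eqref{eq:l1} give $|r(\zd;v,d)|_1\le CN^{1-s}$.

For $y=\mathbf g(z^*)-\mathbf g(\zd)$, inequality \eqref{eq:mono} now gives $y^\top\mathsf Dy\le CN^{1-s}|y|_\infty$. Then \eqref{eq:sob} gives $\|\mathscr Hy\|_\infty\le CN^{-s}\log N$. The same bound holds for $\mathscr Hy'$, because trigonometric interpolation has Lebesgue constant $O(\log N)$. This proves (1).

For (2), we have $\gD=0$, $\wN=-2a$ and $\mathsf Q\Delta\ud=-2a$. Hence:
\[
r=\bigl((\mathsf D-\lambda\mathsf G)\mathbf g(z)-\lambda\,\mathsf Q[\beta(v-a)]\bigr)_\un .
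\]
For large $N$, the number $\lambda_{k,N}$ lies in the interior of $I$. The completion exists and is unique for $\lambda<\lambda_{k,N}$. Let $y$ be a minimizer defining $\lambda_{k,N}$. Taking absolute values of its entries does not increase $y^\top\mathsf Dy$ or decrease $y^\top\mathsf Gy$, so we may assume $y\ge0$. Pairing $r=0$ with $y$ gives:
\begin{equation}\label{eq:blow}
(\lambda_{k,N}-\lambda)\,y^\top\mathsf G\mathbf g(z^*)=\lambda\Psi(\lambda,a),\qquad
\Psi(\lambda,a)=y^\top\mathsf Q[\beta v]-a\,y^\top\mathsf Q\beta ,
\end{equation}
where $y^\top\mathsf Q\beta>0$.

At $\lambda=\lambda_{k,N}$ the data are affine in $a$. The first term of $\Psi$ therefore extends to a bounded real-analytic function of $a\in\R$, while the second is unbounded. So $\Psi(\lambda_{k,N},\cdot)$ has only finitely many zeros in $[0,1]$. For any other $a$, continuity of $\Psi$ and \eqref{eq:blow} show that $|z^*|_\infty\to\infty$ as $\lambda\uparrow\lambda_{k,N}$. The entries of $z^*$ are boundary values of $u_v$, which proves (2).
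\end{proof}

\begin{remark}[The resonance comes from the lift]
Part (1) with $k=0$ covers the reactions $u^3$ and $e^u$ for the unmodified scheme. It allows $s=\frac12$, the exponent of the square-root singularity at the junctions.

For $k=0$ and $\alpha=\pi$, Lemma~\ref{lem:thr} lets us take $I\subset(\sigma_1,\sigma_2)$ in part (2). Every problem in the family is then uniquely solvable. We have $\varepsilon_{\rm tr}=\delta=0$ in \eqref{eq:old}, and $\varepsilon_{\rm enc}=0$ if the encoder reads a value of $\wN$. Thus, for a prescribed lift, the stability hypothesis of \cite[Theorem 4.4]{gsfk} neither follows from well-posedness nor can be deleted. Since $\lambda_k^*\to\infty$, part (1) applies to the same family once $k$ is large enough.
\end{remark}

\section{Conclusion}

With suitable lifts and tests, FokasNets are universal approximators without any stability or refinement hypothesis. For mixed elliptic and heat problems, a lift in a layer of fixed width gives a uniformly contractive completion and the optimal rate in the trunk rank. On the disk, the harmonic lift gives a convergent scheme up to a threshold and fails beyond it, so some adaptation of the lift is needed in general.

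These results concern the existence of accurate networks in the uniform norm, and do not show that training finds them. We have not bounded the weights, the size of the branch or the number of sensors. Outside the disk, we have also not bounded the number of quadrature nodes or the offline cost of constructing the tests.

\end{document}
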